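\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsfonts,amssymb,mathtools,enumerate}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{pro}{\textbf{Proposition}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{Definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{rmk}{\textbf{Remark}}
\newtheorem{cnd}{\textbf{Condition}}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sgn}{\operatorname{Sgn}}

\title{\LARGE\bf Global Distributed Attitude Estimation on $SO(3)$\\
with Incomplete and Biased Gyros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the attitudes of $N$ rigid bodies, up to a common rotation, from relative attitude measurements over a connected undirected graph. The known globally stable hybrid observer for this problem requires a tree and an ideal three-axis gyro on every agent. Here each agent carries zero to three gyro axes, all of which may be biased. We propose a distributed hybrid observer with continuous estimates on $SO(3)$. It needs one agent with a dominant weight, and a known angular velocity bound at the agents that lack an axis. Without noise, its relative errors converge to zero from every initial state, along every motion with bounded angular velocities. If no common rotation can be mistaken for a change of the biases, and the gyro axes of the network uniformly span $\R^3$, then the biases and the attitudes (up to a constant rotation) are recovered exponentially, at a rate that is uniform on bounded sets of initial errors. Under a strict velocity bound, these two conditions are also necessary for any estimator, even a centralized one, to keep its drift proportional to the gyro noise uniformly in the starting time. Along suitable motions, three ideal or four biased axes in the whole network meet both conditions, and fewer never do. An application to bearing-based pose estimation is given.
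\end{abstract}

\section{Introduction}
Teams of spacecraft, aerial vehicles and cameras often have to agree on a reference frame without any absolute attitude sensor. Each agent then combines its own gyro readings with the orientations that it measures relative to its neighbors. The best possible outcome is to recover all the attitudes up to one constant rotation. The problem is difficult because continuous time-invariant vector fields on $SO(3)$ have no globally asymptotically stable equilibrium \cite{Bhat}.

Gradient schemes on the rotation group \cite{Tron} and consensus schemes in the ambient matrix space \cite{Sarlette,Lee} converge almost globally. Boughellaba and Tayebi \cite[Theorem 2]{BT} obtained global asymptotic stability with a hybrid observer, assuming that the graph is a tree and that every agent measures its whole angular velocity exactly. Their technique has since been carried over to attitude and pose synchronization \cite{BT2,Lin}, again on trees, and a recent almost global leader--follower design also assumes an acyclic graph \cite{Li}. The velocity-free schemes of \cite{BT2,Lin} damp the motion through the control input, which an observer cannot do.

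Gyro biases are well understood for a single body that measures known inertial directions \cite{Mahony,Berkane,Chang}. For two bodies, \cite{Serrano} estimates an unknown constant angular velocity of one from the known angular velocity of the other, and \cite{Lai} studies how the observability of inertial sensor biases depends on the motion. In a network with no absolute reference and no trustworthy gyro, however, the errors of all the agents can drift together without affecting any relative measurement. This paper determines when that drift can be removed, and removes it with a distributed observer whenever this is possible.

Throughout, the graph is undirected and connected, full relative attitudes are measured, and the angular velocities are bounded. The observer uses weights among which one dominates, and agents with fewer than three gyro axes know the velocity bound. The contributions are as follows.
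\begin{enumerate}
\item We design a hybrid observer for agents with zero to three gyro axes, whose errors depend linearly on unknown constants. Without noise, the relative attitude errors converge globally, after finitely many jumps, for every motion and every placement of the gyros (Theorem~\ref{th1}).
\item We give two conditions on the network as a whole. Under the first, the gyros are calibrated online and the drift vanishes with the noise. Under both, the attitudes converge exponentially up to a constant rotation, and the drift is proportional to the gyro noise (Theorem~\ref{th2}). In the setting of \cite{BT} both conditions always hold, and we obtain global exponential stability on every connected graph.
\item If the gyro model has no redundant parameter and the prior bounds are strict, each condition is necessary for the corresponding drift property, even for centralized and noncausal estimators (Theorem~\ref{th3}).
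\item We find the least number of gyro axes for which both conditions can hold. It is three if the axes are ideal and four if all are biased, wherever they are placed (Proposition~\ref{pr1}). The observer of \cite{BT} uses $3N$ ideal axes.
\end{enumerate}

Several ingredients are borrowed. Auxiliary variables in the ambient space come from \cite{Sarlette,Lee}; with ideal gyros and a distinguished agent, they already account for the passage from trees to general graphs. Resets with a hysteresis gap follow \cite{Wang,BT,BerkaneReset}, and the adaptation law is of the type used in \cite{Mahony}. Sliding modes have been used in distributed observers to track a leader \cite{Gui} and to reject unknown inputs of linear time-invariant systems \cite{Zhao}. The analysis uses parity relations \cite{Chow} and limiting equations \cite{Artstein}. To our knowledge, the global treatment of incomplete and biased gyros and the matching converse are new.

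Section~\ref{s2} fixes the notation and Section~\ref{s3} states the problem. Section~\ref{s4} contains the observer and the three theorems. Section~\ref{s5} treats pose estimation, Section~\ref{s6} gives examples and the minimal gyro counts, and Section~\ref{s7} concludes.

\section{Preliminaries}\label{s2}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\ip{A}{B}=\operatorname{tr}(A^TB)$. The matrix $[x]^\times$ satisfies $[x]^\times y=x\times y$, and $\psi(A)\in\R^3$ is defined by $[\psi(A)]^\times=(A-A^T)/2$. Thus
\begin{equation}\label{id}
\ip{A}{[x]^\times}=2x^T\psi(A),\qquad \|\psi(A)\|\le\|A\|/\sqrt2 .
\end{equation}
A rotation $R$ of angle $\phi\in[0,\pi]$ satisfies $R[x]^\times R^T=[Rx]^\times$ and
\begin{equation}\label{ang}
\|R-I_3\|=2\sqrt2\sin(\phi/2),\qquad\|\psi(R)\|=\sin\phi .
\end{equation}
For $Y\in\R^{3\times3}$, let $d(Y):=\min_{S\in SO(3)}\|Y-S\|$. The set $\Sgn(x)$ is $\{x/\|x\|\}$ if $x\ne0$, and the closed unit ball if $x=0$.

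\subsection{Graph Theory}
The agents are the vertices $\mathcal V=\{1,\dots,N\}$ of an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with Laplacian $L$. The neighbors of $i$ form the set $\mathcal N_i$. A sum over $\mathcal E$ counts each edge $\{i,j\}$ once.

\subsection{Hybrid Systems Framework}
We use hybrid solutions as in \cite{Goebel}. A solution satisfies a differential inclusion almost everywhere while it flows in a set $\mathcal F$, and it may jump when it is in a set $\mathcal J$. We suppress the jump counter: $f(t)$ is the value after the last jump at time $t$, and $f_0$ is the initial value. A differential inclusion has local solutions from every point if its right-hand side is locally bounded, measurable in time, upper semicontinuous in the state, and has nonempty compact convex values \cite[\S7]{Filippov}.

\section{Problem Statement}\label{s3}
The attitudes $R_i\in SO(3)$ and the relative attitudes obey
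\begin{equation}\label{kin}
\dot R_i=R_i[\omega_i]^\times,\qquad R_{ij}:=R_i^TR_j .
\end{equation}
Agent $i$ carries $m_i\in\{0,1,2,3\}$ gyro axes, which read
\begin{equation}\label{gyro}
y_i=C_i\omega_i+\Phi_i(t)\theta_i+n_i .
\end{equation}
The rows of $C_i\in\R^{m_i\times3}$ are the known orthonormal sensing directions, $\theta_i\in\R^{p_i}$ is an unknown constant, and $n_i$ is noise. The matrix $P_i:=I_3-C_i^TC_i$ projects onto the unmeasured directions. We stack the signals into $n\in\R^m$, $\theta\in\R^p$ and $\Phi=\operatorname{diag}(\Phi_i)$, where $m=\sum m_i$ and $p=\sum p_i$. Ideal gyros correspond to $p=0$, and a constant bias on every axis to $\Phi=I_m$.

\begin{assumption}\label{a1}
$\mathcal G$ is connected. Neighbors measure their relative attitude and exchange observer states.
\end{assumption}
\begin{assumption}\label{a2}
Each $\omega_i$ is measurable and $\|\omega_i\|\le\bar\omega$. The agents with $m_i<3$ know $\bar\omega$.
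\end{assumption}
\begin{assumption}\label{a3}
Each $\Phi_i$ is bounded, globally Lipschitz, and known to agent $i$.
\end{assumption}

The measurements have \emph{noise level} $\nu\in[0,1]$ if their errors are measurable, $\|n\|\le\nu$, and each reading of $R_{ij}$ is off by at most $\nu^2$. For estimates $\hat R_i\in SO(3)$, let $\tilde R_i:=R_i\hat R_i^T$. The goal is to drive all the $\tilde R_i$ to one constant rotation.

Fix a reference motion and regressors $\Phi_i$, defined for all $t\in\R$ so that estimation may start at any time. A \emph{scenario} on an interval starting at $t_0$ consists of a parameter $\theta$, noise signals, and attitudes that satisfy Assumption~\ref{a2} and have the same relative attitudes as the reference motion. All scenarios share the bounded Lipschitz matrix
\begin{equation}\label{B}
B(t):=\begin{bmatrix}C_1R_1^TR_1\\ \vdots\\ C_NR_N^TR_1\end{bmatrix}\in\R^{m\times3},
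\end{equation}
whose rows are the sensing directions in the frame of agent $1$. Suppose that the whole network is given an additional rotation,
\begin{equation}\label{G}
R_i'=GR_i,\qquad\dot G=G[R_1c]^\times .
\end{equation}
Then $R_{ij}'=R_{ij}$ and $\omega_i'=\omega_i+R_i^TR_1c$, so the gyro readings change by $Bc$. If $Bc=\Phi\beta$ for a constant $\beta$, this change looks exactly like a change of $\theta$.

Let $\mathcal L$ be the set of locally uniform limits of shifts $(B,\Phi)(t_k+\cdot)$, where $(t_k)$ is any real sequence. By the Arzel\`a--Ascoli theorem, every sequence of shifts has a convergent subsequence. If $(B,\Phi)$ is periodic, $\mathcal L$ consists of its shifts.

\begin{cnd}[No hidden rotation]\label{c1}
For every $(B^*,\Phi^*)\in\mathcal L$, the only pair $(\beta,c)\in\R^p\times L^\infty(\R,\R^3)$ with $B^*c=\Phi^*\beta$ almost everywhere is $(0,0)$.
\end{cnd}
\begin{cnd}[Uniform spanning]\label{c2}
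There is $\mu>0$ such that $B(t)^TB(t)\succeq\mu I_3$ for all $t$.
\end{cnd}

Under Condition~\ref{c2}, the matrices $B^+:=(B^TB)^{-1}B^T$ and $\Pi:=I_m-BB^+$ are bounded and Lipschitz, and Condition~\ref{c1} takes a familiar form.

\begin{lem}\label{l1}
Under Condition~\ref{c2}, Condition~\ref{c1} holds if and only if there are $T,\mu'>0$ such that
\begin{equation}\label{pe}
\int_t^{t+T}\Phi^T\Pi\Phi\succeq\mu'I_p\qquad\text{for all }t .
\end{equation}
\end{lem}
\begin{proof}
Condition~\ref{c2} and \eqref{pe} pass to every limit in $\mathcal L$. If both hold and $B^*c=\Phi^*\beta$, then $\Pi^*\Phi^*\beta=0$, so $\beta=0$ and then $c=0$. If \eqref{pe} fails, there are times $t_k$ and unit vectors $\beta_k$ with $\int_{t_k-k}^{t_k+k}\|\Pi\Phi\beta_k\|^2\to0$. A subsequence yields a limit in $\mathcal L$ and a unit vector $\beta$ with $\Pi^*\Phi^*\beta=0$. Then $c=(B^*)^+\Phi^*\beta$ violates Condition~\ref{c1}.
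\end{proof}

Noise makes some drift unavoidable. The next definition asks that the errors agree and that they drift slowly.

\begin{Definition}\label{d1}
Fix $\bar\theta>0$. An \emph{estimator} is any map from the measurements of all agents on a compact interval $[t_0,t_f]$ to curves $\hat R_i:[t_0,t_f]\to SO(3)$. It is \emph{reliable} if for every $\varepsilon>0$ there are $\nu,\tau>0$ such that, in every scenario with $\|\theta\|\le\bar\theta$ and noise level $\nu$,
\begin{equation}\label{rel}
\|\tilde R_i(t)-\tilde R_j(s)\|\le\varepsilon
\end{equation}
for all $i,j\in\mathcal V$ and all $s,t\ge t_0+\tau$ with $|t-s|\le1$. It has \emph{finite gain} if, for some $\gamma>0$ and all small $\varepsilon$, one can take $\nu=\varepsilon/\gamma$.
\end{Definition}

An estimator in this sense may be centralized, noncausal and tailored to the given relative motion.

\section{Distributed Attitude Estimation}\label{s4}
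\subsection{Hybrid Observer Design}
Agent $i$ stores $\hat R_i\in SO(3)$, $\hat\theta_i\in\R^{p_i}$, and two auxiliary variables $Y_i\in\R^{3\times3}$ and $\xi_i\in\R^3$. It transmits only $Y_i$. Given a weight $\alpha_i\ge0$, it computes
\begin{align*}
S_i&:=\exp(-[\xi_i]^\times)\hat R_i, & E_i&:=Y_i-S_i,\\
\Delta_i&:=\textstyle\sum_{j\in\mathcal N_i}(Y_i-Y_jR_{ij}^T), & \Gamma_i&:=\Delta_i+\alpha_iE_i,\\
\sigma_i&:=\psi(Y_i^T\Delta_i), & \psi_i&:=\psi(S_i^TY_i),
\end{align*}
and the angular velocity estimate
\begin{equation}\label{om}
\hat\omega_i=C_i^T(y_i-\Phi_i\hat\theta_i)-\bar\omega P_iu_i,\quad u_i\in\Sgn(P_i\sigma_i).
\end{equation}
The discontinuous term acts only in the unmeasured directions, and it is absent when $m_i=3$. With arbitrary gains $k_R,k_Y,k_\theta,k_\xi>0$, the flow is
\begin{equation}\label{flow}
\begin{aligned}
\dot{\hat R}_i&=\hat R_i[\hat\omega_i+k_R\psi_i-k_\xi\hat R_i^T\xi_i]^\times,\\
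\dot Y_i&=Y_i[\hat\omega_i]^\times-k_Y\Gamma_i,\\
\dot{\hat\theta}_i&=k_\theta\Phi_i^TC_i\sigma_i,\qquad\dot\xi_i=-k_\xi\xi_i .
\end{aligned}
\end{equation}
Fix $\delta\in(0,1]$, and define
\begin{align*}
\mathcal F_i&:=\{\|E_i\|\le d(Y_i)+\delta\},&\mathcal F&:=\textstyle\bigcap_i\mathcal F_i,\\
\mathcal J_i&:=\{\|E_i\|\ge d(Y_i)+\delta\},&\mathcal J&:=\textstyle\bigcup_i\mathcal J_i .
\end{align*}
At a jump, one agent $i$ for which the state is in $\mathcal J_i$ resets
\begin{equation}\label{jump}
\xi_i^+\in\operatorname*{arg\,min}_{\|\xi\|\le\pi}\|Y_i-\exp(-[\xi]^\times)\hat R_i\| .
\end{equation}
This makes $S_i^+$ a rotation nearest to $Y_i$, which a singular value decomposition provides. No other state jumps, so $\hat R_i$ is continuous in time.

\begin{assumption}\label{a4}
Some agent $\ell$ has $\alpha_\ell>0$ and
\[
3\Lambda\textstyle\sum_{i\ne\ell}\alpha_i<1,\qquad\Lambda:=N-1+1/\alpha_\ell .
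\]
\end{assumption}

\begin{rmk}\label{r1}
The weights break the symmetry between the agents, a role played in \cite{BT} by the orientation of the edges. Agent $\ell$ needs no special sensor. The choice $\alpha_1=1$ and $\alpha_i=0$ for $i>1$ requires no knowledge of the graph. If a bound $\bar N\ge N$ is known, one can instead take $\alpha_i=5^{-i}/\bar N$. In any subnetwork, the smallest index $\ell$ then satisfies $3\Lambda\sum_{i\ne\ell}\alpha_i\le\frac34(\bar N\alpha_\ell+1)\le\frac9{10}$. With these weights, Assumptions~\ref{a1}--\ref{a4} survive any failure of agents or links that leaves the graph connected.
\end{rmk}

Let $\tilde Y_i:=Y_iR_i^T$ and $\tilde\theta:=\theta-\hat\theta$. We measure the errors by
\begin{align*}
e_Y^2&:=\textstyle\sum_{\mathcal E}\|\tilde Y_i-\tilde Y_j\|^2+\sum_i\|E_i\|^2,\\
e^2&:=e_Y^2+\textstyle\sum_i\|\xi_i\|^2,\qquad z^2:=e^2+\|\tilde\theta\|^2 .
\end{align*}
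By \eqref{ang}, $\|\tilde R_i^T-\tilde Y_i\|=\|\hat R_i-Y_i\|\le\sqrt2\|\xi_i\|+\|E_i\|$. Summing along a path in $\mathcal G$ gives
\begin{equation}\label{Re}
\|\tilde R_i-\tilde R_j\|\le(\sqrt N+4)\,e\qquad\text{for all }i,j\in\mathcal V .
\end{equation}

\subsection{Convergence of the Relative Errors}
The first lemma shows that the flow set contains no undesired critical point, whatever cycles the graph has.

\begin{lem}\label{l2}
Under Assumptions~\ref{a1} and \ref{a4}, there is $K_0>0$ such that, with exact relative attitudes,
\[
e_Y^2\le K_0\textstyle\sum_i(\|\Gamma_i\|^2+\|\psi_i\|^2)\qquad\text{on }\mathcal F .
\]
\end{lem}
\begin{proof}
Write $d_i=d(Y_i)$. We first show that
\begin{equation}\label{loc}
\|E_i\|\le3d_i+2\|\psi_i\|\qquad\text{on }\mathcal F_i .
\end{equation}
If $d_i\ge1/2$, then $\|E_i\|\le d_i+1\le3d_i$. Otherwise, let $\bar S$ be a rotation nearest to $Y_i$. Then $\|S_i-\bar S\|\le2d_i+1\le2$, so the angle of $S_i^T\bar S$ is at most $\pi/2$. By \eqref{ang} and \eqref{id},
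\[
\|S_i-\bar S\|\le2\|\psi(S_i^T\bar S)\|\le2\|\psi_i\|+\sqrt2\,d_i ,
\]
and \eqref{loc} follows from $\|E_i\|\le d_i+\|S_i-\bar S\|$.

Now set $Z_i:=\tilde Y_i-S_\ell R_\ell^T$ and
\[
Q:=\textstyle\sum_{\mathcal E}\|Z_i-Z_j\|^2+\alpha_\ell\|Z_\ell\|^2 .
\]
The Cauchy--Schwarz inequality along a path from $\ell$ to $i$ gives $\|Z_i\|\le\sqrt{\Lambda Q}$. Also $d_i\le\|Y_i-S_\ell R_\ell^TR_i\|=\|Z_i\|$, so \eqref{loc} yields
\begin{equation}\label{EQ}
\|E_i\|\le3\sqrt{\Lambda Q}+2\|\psi_i\| .
\end{equation}
Since $\Delta_iR_i^T=\sum_{j\in\mathcal N_i}(Z_i-Z_j)$ and $E_\ell R_\ell^T=Z_\ell$,
\[
\textstyle\sum_i\ip{\Gamma_iR_i^T}{Z_i}=Q+\sum_{i\ne\ell}\alpha_i\ip{E_iR_i^T}{Z_i}.
\]
Bounding the inner products and using \eqref{EQ}, we get
\[
\Big(1-3\Lambda\sum_{i\ne\ell}\alpha_i\Big)\sqrt Q\le\sqrt\Lambda\sum_i\big(\|\Gamma_i\|+2\alpha_i\|\psi_i\|\big).
\]
The factor on the left is positive. This bounds $Q$, hence the edge terms of $e_Y^2$, and \eqref{EQ} bounds the remaining terms.
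\end{proof}

Let $\eta:=\min\{k_Y/(4k_R),\,2k_R/(k_YK_0)\}$ and consider
\begin{align*}
V:={}&\frac12\sum_{\mathcal E}\|\tilde Y_i-\tilde Y_j\|^2+\frac12\sum_i(\alpha_i+\eta)\|E_i\|^2\\
&+\frac{\eta\delta^2}{4\pi^2}\sum_i\|\xi_i\|^2+\frac1{k_\theta}\|\tilde\theta\|^2 .
\end{align*}
This function lies between two positive multiples of $z^2$. When we work in a region $V\le\bar V$, the letter $K$ and the symbol $O(\cdot)$ involve constants that may depend on $\bar V$, the graph, the observer parameters, $\bar\omega$, $B$ and $\Phi$. They never depend on $t_0$, the scenario, the solution or $\nu$.

\begin{lem}\label{l3}
Under Assumptions~\ref{a1}--\ref{a4}, each jump lowers $V$ by at least $\eta\delta^2/4$. There is $a>0$, depending only on the graph and the observer parameters, such that $\dot V\le-2ae^2$ during noise-free flows. With noise level $\nu$, and as long as $V\le\bar V$,
\begin{equation}\label{dis}
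V(t)\le V(s)-a\int_s^te^2+K\nu^2(t-s),\qquad s\le t .
\end{equation}
\end{lem}
\begin{proof}
At a jump of agent $i$, the norm $\|E_i\|$ falls from at least $d_i+\delta$ to $d_i$, while $\|\xi_i^+\|\le\pi$. So $V$ drops by at least $\eta\delta^2/2-\eta\delta^2/4$.

During flows, $\dot\xi_i$ is parallel to $\xi_i$, which gives $\dot S_i=S_i[\hat\omega_i+k_R\psi_i]^\times$. With $\tilde\omega_i:=\hat\omega_i-\omega_i$, we therefore have
\begin{align}
\tilde\omega_i&=C_i^T(\Phi_i\tilde\theta_i+n_i)-P_i(\omega_i+\bar\omega u_i),\label{omt}\\
\dot{\tilde Y}_i&=(Y_i[\tilde\omega_i]^\times-k_Y\Gamma_i)R_i^T,\nonumber\\
\dot E_i&=E_i[\hat\omega_i]^\times-k_Y\Gamma_i-k_RS_i[\psi_i]^\times .\nonumber
\end{align}
Suppose first that there is no noise. By \eqref{id},
\begin{align*}
\tfrac{d}{dt}\tfrac12\textstyle\sum_{\mathcal E}\|\tilde Y_i-\tilde Y_j\|^2&=\textstyle\sum_i\big(2\sigma_i^T\tilde\omega_i-k_Y\ip{\Delta_i}{\Gamma_i}\big),\\
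\tfrac{d}{dt}\tfrac12\|E_i\|^2&=-k_Y\ip{E_i}{\Gamma_i}-2k_R\|\psi_i\|^2,\\
\tfrac{d}{dt}\tfrac1{k_\theta}\|\tilde\theta_i\|^2&=-2\sigma_i^TC_i^T\Phi_i\tilde\theta_i .
\end{align*}
The terms in $\tilde\theta_i$ cancel. Moreover,
\begin{equation}\label{slide}
\sigma_i^TP_i(\omega_i+\bar\omega u_i)\ge(\bar\omega-\|\omega_i\|)\|P_i\sigma_i\|\ge0 .
\end{equation}
Hence the terms of $V$ other than the $\xi$-term have a total derivative of at most
\begin{align*}
&-\sum_i\big(k_Y\|\Gamma_i\|^2+\eta k_Y\ip{E_i}{\Gamma_i}+2k_R\eta\|\psi_i\|^2\big)\\
&\le-\sum_i\Big(\frac{k_Y}2\|\Gamma_i\|^2+2k_R\eta\|\psi_i\|^2\Big)+\frac{k_Y\eta^2}2e_Y^2\\
&\le-\frac{k_R\eta}{K_0}\,e_Y^2 .
\end{align*}
The last step uses Lemma~\ref{l2} and the choice of $\eta$. The $\xi$-term decays at rate $2k_\xi$, so $\dot V\le-2ae^2$ for some $a>0$.

With noise and $V\le\bar V$, all of $Y_i$, $\tilde\theta_i$ and $\tilde\omega_i$ are bounded. The implemented $\Gamma_i$ and $\sigma_i$ differ from their exact values by $O(\nu^2)$, and \eqref{slide} holds for the implemented $\sigma_i$. These errors add $O(\nu^2)$ to $\dot V$. The gyro noise adds $2\sum_i\sigma_i^TC_i^Tn_i=O(e\nu)$. Young's inequality gives $\dot V\le-ae^2+K\nu^2$, and \eqref{dis} follows.
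\end{proof}

Solutions exist from every state. Indeed, a jump is possible in $\mathcal J$, the complement of $\mathcal J$ is an open subset of $\mathcal F$, and the flow inclusion has the properties listed in Section~\ref{s2} and preserves $\hat R_i\hat R_i^T$. By Lemma~\ref{l3}, a solution on which $V$ is bounded has finitely many jumps in bounded time. It can therefore be continued over the whole scenario.

\begin{thm}\label{th1}
Let Assumptions~\ref{a1}--\ref{a4} hold, with no noise. There are $K_1,\lambda_1>0$, depending only on the graph and the observer parameters, such that every maximal solution of \eqref{om}--\eqref{jump} has the following properties.
\begin{enumerate}[i)]
\item It is defined for all $t\ge t_0$, it has finitely many jumps, and $z(t)\le K_1z_0$.
\item $e(t)\to0$. In particular, $\tilde R_j^T\tilde R_i\to I_3$ for all $i,j$.
\item If $p=0$, then $z(t)\le K_1z_0\exp(-\lambda_1(t-t_0))$.
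\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{l3}, $V$ is nonincreasing and there are at most $4V_0/(\eta\delta^2)$ jumps, which proves i). The same lemma shows that $e^2$ is integrable. After the last jump, $e^2$ has a bounded derivative, so $e\to0$ by Barbalat's lemma. With \eqref{Re}, this proves ii). If $p=0$, then $e=z$, so $\dot V$ is at most a negative multiple of $V$. This proves iii).
\end{proof}

\subsection{Calibration and Removal of the Drift}
Theorem~\ref{th1} holds even with no gyro at all, so it cannot exclude a common drift. By \eqref{flow},
\begin{equation}\label{q}
\dot{\tilde R}_i=-[R_iq_i]^\times\tilde R_i,\quad q_i:=\tilde\omega_i+k_R\psi_i-k_\xi\hat R_i^T\xi_i .
\end{equation}
Because of the discontinuous term, $q_i$ need not be small when $z$ is small. The next lemma nevertheless ties $q_1$ to all the gyros of the network, up to the derivative of a small signal.

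\begin{lem}\label{l4}
Let Assumptions~\ref{a1}--\ref{a4} hold, with noise level $\nu$. As long as $V\le\bar V$, we have $q_i=O(1)$ and $\dot{\tilde\theta}=O(e+\nu)$. Moreover, there is a locally absolutely continuous signal $\rho=O(e)$ such that
\begin{equation}\label{key}
\dot\rho=\Phi\tilde\theta-Bq_1+r,\qquad r=O(e+\nu).
\end{equation}
\end{lem}
\begin{proof}
The first two bounds follow from \eqref{omt} and \eqref{flow}. Since $C_iP_i=0$ and $\psi_i=\psi(S_i^TE_i)=O(e)$,
\begin{equation}\label{Cq}
C_iq_i=\Phi_i\tilde\theta_i+O(e+\nu).
\end{equation}
The matrix $D_i:=\tilde R_1\tilde R_i^T$ does not jump, and $D_i-I_3=O(e)$ by \eqref{Re}. From \eqref{q},
\[
\dot D_i=-[R_1q_1]^\times D_i+D_i[R_iq_i]^\times ,
\]
so $\frac d{dt}\psi(D_i)=R_iq_i-R_1q_1+O(e)$. Let $\rho_i:=C_iR_i^T\psi(D_i)$. Then $\rho_i=O(e)$ and, since $\dot R_i$ is bounded,
\[
\dot\rho_i=C_iq_i-C_iR_i^TR_1q_1+O(e).
\]
Insert \eqref{Cq} and stack the $\rho_i$.
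\end{proof}

\begin{thm}\label{th2}
Let Assumptions~\ref{a1}--\ref{a4} hold. Fix any $\bar z>0$, and consider the solutions of \eqref{om}--\eqref{jump} with $z_0\le\bar z$.
\begin{enumerate}[i)]
\item Under Condition~\ref{c1}, for every $\varepsilon>0$ there are $\nu,\tau>0$ such that, in every scenario with noise level $\nu$, we have $z(t)\le\varepsilon$ for $t\ge t_0+\tau$, and \eqref{rel} holds.
\item Under Conditions~\ref{c1} and \ref{c2}, there are $K,\lambda,\nu_0>0$ such that, in every scenario with noise level $\nu\le\nu_0$,
\begin{multline}\label{iss}
z(t)+\|\tilde R_i(t')-\tilde R_j(t)\|\\ \le K\big(z_0\exp(-\lambda(t-t_0))+\nu\big)
\end{multline}
for all $i,j$ and $t_0\le t\le t'\le t+1$. Without noise, there is a constant $R_c\in SO(3)$ such that, for all $i$,
\begin{equation}\label{exp}
\|\tilde R_i(t)-R_c\|+\|\tilde\theta(t)\|\le Kz_0\exp(-\lambda(t-t_0)).
\end{equation}
If $p=0$, the constants in \eqref{exp} can be chosen independently of $\bar z$.
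\end{enumerate}
\end{thm}
\begin{proof}
Choose $\bar V\ge2$ such that $z_0\le\bar z$ implies $V_0\le\bar V-1$. Steps 1--3 prove i), and Steps 4--5 prove ii).

\emph{Step 1: a large $V$ forces dissipation.} Fix $w\in(0,1/2]$. We claim that there are $T_w,\nu_w,\kappa>0$ with the following property. If the noise level is $\nu_w$ and $w\le V\le\bar V$ on an interval of length $T_w$, then $\int e^2\ge\kappa$ on that interval.

Otherwise there are scenarios with noise level $1/k$, and solutions on intervals $[t_k-k,t_k+k]$, with $w\le V\le\bar V$ and $\int e^2\le1/k$. Shift $t_k$ to $0$, and extend $q_1$ by zero outside the interval. Along a subsequence, $(B,\Phi)$ tends to some $(B^*,\Phi^*)\in\mathcal L$, the vector $\tilde\theta(0)$ tends to some $\beta$, and $q_1$ tends weak-$*$ to some $c\in L^\infty(\R,\R^3)$. By Lemma~\ref{l4}, $\tilde\theta\to\beta$ locally uniformly, and $\rho,r\to0$ in $L^2_{\rm loc}$. Testing \eqref{key} against smooth compactly supported functions gives $B^*c=\Phi^*\beta$. On the other hand,
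\[
w\le\int_0^1V\le K\int_0^1e^2+\frac1{k_\theta}\int_0^1\|\tilde\theta\|^2\to\frac{\|\beta\|^2}{k_\theta}.
\]
So $\beta\ne0$, which contradicts Condition~\ref{c1}.

\emph{Step 2: $V$ becomes small.} Take $\nu\le\nu_w$ so small that $K\nu^2T_w\le\min\{w,a\kappa/2\}$, with $K$ as in \eqref{dis}. Divide time into windows of length $T_w$, and suppose that $V\le\bar V-1$ at the start of one of them. By \eqref{dis}, $V$ rises by at most $w$ within the window, so it stays below $\bar V$. If $V\ge w$ throughout, then $V$ falls by at least $a\kappa/2$ across the window, by Step~1. Otherwise $V\le2w$ at the end of the window. In both cases $V\le\bar V-1$ at the end.

By induction, $V\le\bar V$ at all times. After $\lceil2\bar V/(a\kappa)\rceil$ windows, $V\le2w$ at the ends of all windows and $V\le3w$ in between. Since $w$ is arbitrary, the assertion on $z$ in i) follows.

\emph{Step 3: the drift becomes small.} By \eqref{Re} and Step~2, it remains to prove the following. Consider scenarios and solutions on intervals $[s_k,t_k]$ of length at most one, such that $\sup z\to0$ and the noise level tends to zero. Then $\tilde R_1(t_k)-\tilde R_1(s_k)\to0$.

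Shift $s_k$ to $0$. Outside the interval, extend $q_1$ by zero and hold $R_1$ and $\tilde R_1$ constant. Every subsequence has a further subsequence along which $(B,\Phi)\to(B^*,\Phi^*)\in\mathcal L$, $q_1\to c$ weak-$*$, and the uniformly Lipschitz curves $R_1$ and $\tilde R_1$ converge uniformly. By \eqref{key}, the primitives of $Bq_1$ tend to zero uniformly, so $B^*c=0$. Condition~\ref{c1} with $\beta=0$ gives $c=0$. By \eqref{q}, the increment of $\tilde R_1$ equals $-\int_0^1[R_1q_1]^\times\tilde R_1$, which therefore tends to zero.

\emph{Step 4: exponential decay of $z$.} Let $\nu_0$ be the noise level of Step~2 for $w=1/2$, so that $V\le\bar V$ at all times. Take $T,\mu'$ from Lemma~\ref{l1}, and let $J=[t,t^+]$ with $t^+=t+T+2$. Let $\chi$ be the piecewise linear function that vanishes at the ends of $J$ and equals one on $[t+1,t^+-1]$. The matrix $M:=\chi\Phi^T\Pi$ is bounded and Lipschitz, and $MB=0$. Multiplying \eqref{key} by $M$ and integrating by parts gives
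\[
\int_JM\Phi\tilde\theta=-\int_J(\dot M\rho+Mr)=O\Big(\int_J(e+\nu)\Big).
\]
Now $\int_JM\Phi\succeq\mu'I_p$, and $\tilde\theta$ varies on $J$ by $O(\int_J(e+\nu))$. Hence $\sup_J\|\tilde\theta\|\le K\int_J(e+\nu)$, and so $\int_JV\le K(\int_Je^2+\nu^2)$.

By \eqref{dis}, $V(t^+)\le V(s)+K\nu^2$ for every $s\in J$. Averaging over $s$ gives $V(t^+)\le K_2(\int_Je^2+\nu^2)$ for a constant $K_2$. Inserting this in \eqref{dis}, we obtain
\[
(1+a/K_2)V(t^+)\le V(t)+K\nu^2 .
\]
Iterating, and using \eqref{dis} within each window, gives the bound on $z$ in \eqref{iss}.

\emph{Step 5: the drift is bounded by $z$.} Let $v:=R_1B^+\rho$. Then $v=O(e)$, and \eqref{key} gives $\dot v=-R_1q_1+O(z+\nu)$. By \eqref{q},
\begin{multline*}
\tfrac d{dt}\big((I_3-[v]^\times)\tilde R_1\big)=-[\dot v+R_1q_1]^\times\tilde R_1\\
+[v]^\times[R_1q_1]^\times\tilde R_1=O(z+\nu).
\end{multline*}
Integration yields, for $t\le t'\le t+1$,
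\begin{equation}\label{drift}
\|\tilde R_1(t')-\tilde R_1(t)\|\le K\big(\textstyle\sup_{[t,t']}z+\nu\big).
\end{equation}
Together with Step~4 and \eqref{Re}, this proves \eqref{iss}. Without noise, summing \eqref{drift} over unit intervals shows that $\tilde R_1$ has a limit $R_c$ and that \eqref{exp} holds.

Finally, the constant in \eqref{drift} can be taken independent of $\bar z$. Indeed, if $\sup z\le1$ on $[t,t']$, a fixed $\bar V$ suffices there, and otherwise the left side is at most $2\sqrt2\sup z$. For $p=0$, we may thus use Theorem~\ref{th1}\,iii) in place of Step~4, which proves the last assertion.
\end{proof}

\begin{rmk}
The setting of \cite[Theorem 2]{BT} is $C_i=I_3$ and $p=0$, on a tree. Then $B^TB=NI_3$, so both conditions hold for every motion, and the observer uses neither $\bar\omega$ nor a discontinuous term. Theorems~\ref{th1} and \ref{th2} give global exponential stability with finitely many jumps on every connected graph.
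\end{rmk}

\subsection{Necessity of the Conditions}
Start the observer from $\hat R_i=Y_i=I_3$, $\xi_i=0$, $\hat\theta_i=0$, and select one solution for each measurement record. This defines an estimator, and $z_0$ is uniformly bounded when $\|\theta\|\le\bar\theta$. We show that it succeeds whenever any estimator does.

\begin{thm}\label{th3}
Let Assumptions~\ref{a1}--\ref{a4} hold. Suppose that the reference motion and its parameter satisfy $\sup_{i,t}\|\omega_i(t)\|<\bar\omega$ and $\|\theta\|<\bar\theta$. Suppose also that no parameter is redundant, that is, $\int_t^{t+T_0}\Phi^T\Phi\succeq\mu_0I_p$ for some $T_0,\mu_0>0$ and all $t$. (This holds for ideal gyros and for constant biases.) Then:
\begin{enumerate}[i)]
\item a reliable estimator exists if and only if Condition~\ref{c1} holds;
\item a reliable estimator with finite gain exists if and only if Conditions~\ref{c1} and \ref{c2} hold.
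\end{enumerate}
In each case, the observer \eqref{om}--\eqref{jump} is such an estimator.
\end{thm}
\begin{proof}
Sufficiency follows from Theorem~\ref{th2}. For necessity, choose $h>0$ with $\|\omega_i\|+h\le\bar\omega$ and $\|\theta\|+h\le\bar\theta$. Let $\|\beta\|\le h$ and $\|c(t)\|\le h$. Compare the noise-free reference scenario with the scenario given by \eqref{G} and
\[
\theta'=\theta-\beta,\qquad n'=\Phi\beta-Bc ,
\]
both with exact relative attitudes. They produce the same measurements, hence the same estimates, and so $G=\tilde R_1'\tilde R_1^T$. If the estimator achieves \eqref{rel} with constants $\varepsilon,\nu,\tau$, and if $\|n'\|\le\nu$ on the interval, then
\begin{equation}\label{two}
\|G(t)-G(s)\|\le2\varepsilon
\end{equation}
for all $s,t\ge t_0+\tau$ with $|t-s|\le1$.

Suppose that Condition~\ref{c1} fails for a pair $(\beta,c)$ and the limit $(B^*,\Phi^*)$ of the shifts by $t_k$. Nonredundancy passes to $\Phi^*$, so $c\ne0$. Scale the pair so that $\|\beta\|\le h$ and $\|c\|_\infty\le h$. Along a subsequence, $R_1(t_k+\cdot)$ tends locally uniformly to a curve $R^*$. The solutions of
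\[
\dot G_k=G_k[R_1(t_k+\cdot)c]^\times,\qquad G_k(0)=I_3,
\]
then tend to the solution $G^*$ of $\dot G^*=G^*[R^*c]^\times$, $G^*(0)=I_3$, which is not constant. Choose $s<t\le s+1$ with $3\varepsilon:=\|G^*(t)-G^*(s)\|>0$. A reliable estimator provides $\nu,\tau$ for this $\varepsilon$. Apply the comparison on $[t_k+s-\tau,\,t_k+t]$, with $c(\cdot-t_k)$. For large $k$ we have $\|n'\|\le\nu$ there, so $\|G_k(t)-G_k(s)\|\le2\varepsilon$ by \eqref{two}. This contradicts $G_k\to G^*$.

Now suppose that Condition~\ref{c2} fails and that an estimator has finite gain $\gamma$. For small $\nu>0$, choose a time $t^*$ and a unit vector $u$ with $\|B(t^*)R_1(t^*)^Tu\|\le\nu/h$. Let $l>0$ be a Lipschitz constant of $BR_1^T$. Take $\beta=0$ and $c=\dot g\,R_1^Tu$, where $g=0$ up to time $t^*$ and
\[
\dot g(t)=\frac{\nu}{\nu/h+l(t-t^*)},\qquad t^*<t\le t^*+1 .
\]
Then $\|c\|\le h$ and $\|n'\|=\|Bc\|\le\nu$, and we may take $G=\exp(g[u]^\times)$. The final angle is
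\[
g(t^*+1)=(\nu/l)\ln(1+lh/\nu).
\]
As $\nu\to0$, this angle tends to zero while its ratio to $\nu$ tends to infinity. By \eqref{ang}, $\|G(t^*+1)-G(t^*)\|>2\gamma\nu$ for small $\nu$. This contradicts \eqref{two} on $[t^*-\tau,t^*+1]$ with $\varepsilon=\gamma\nu$.
\end{proof}

\section{Application to Distributed Pose Estimation}\label{s5}
The pose estimation result of \cite[Section V]{BT} extends to our gyro model. Let agent $i$ have position $x_i$ and bounded velocity $v_i=\dot x_i$, and suppose that no collision occurs. It measures $R_i^Tv_i$ and the local bearings $R_i^Tb_{ij}$, where $b_{ij}=(x_j-x_i)/\|x_j-x_i\|$ and $j\in\mathcal N_i$. Let $L_B$ be the Laplacian of $\mathcal G$ with matrix weights $I_3-b_{ij}b_{ij}^T$. As in \cite{BT}, assume that for some $T_b,\mu_b>0$ and all $t$,
\begin{equation}\label{bpe}
\int_t^{t+T_b}L_B\succeq\mu_b\,(L\otimes I_3).
\end{equation}
With $k_x>0$ and $\hat b_{ij}:=\hat R_iR_i^Tb_{ij}$, consider
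\begin{equation}\label{pos}
\dot{\hat x}_i=\hat R_iR_i^Tv_i-k_x\sum_{j\in\mathcal N_i}(I_3-\hat b_{ij}\hat b_{ij}^T)(\hat x_i-\hat x_j).
\end{equation}

\begin{cor}
In this setting, let Assumptions~\ref{a1}--\ref{a4}, Conditions~\ref{c1} and \ref{c2}, and \eqref{bpe} hold, with no noise. For every solution of \eqref{om}--\eqref{jump} and \eqref{pos}, there are constants $R_c\in SO(3)$ and $x_c\in\R^3$ such that $R_c\hat R_i-R_i\to0$ and $R_c\hat x_i-x_i\to x_c$ exponentially, for all $i$.
\end{cor}
\begin{proof}
Take $t_0=0$ and $R_c$ from \eqref{exp}, so that $R_c\hat R_iR_i^T\to I_3$ exponentially. Let $\tilde x$ stack the vectors $R_c\hat x_i-x_i$. We have $(I_3-b_{ij}b_{ij}^T)(x_i-x_j)=0$, and the positions grow at most linearly. Hence, with a constant $K$ that depends on the solution,
\[
\dot{\tilde x}=-k_xL_B\tilde x+f,\quad\|f\|\le K\exp(-\lambda t)(1+t+\|\tilde x\|).
\]
Since $L_B\succeq0$, Gronwall's lemma shows that $\tilde x$ is bounded, so $f$ decays exponentially. The mean of the $\tilde x_i$ is driven only by $f$, and thus converges exponentially to some $x_c$. On the subspace of zero mean, \eqref{bpe} gives $\int_t^{t+T_b}L_B\succeq\mu''I$ for some $\mu''>0$. A system $\dot x=-A(t)x$ with $A$ bounded, symmetric, positive semidefinite and satisfying such a bound is uniformly exponentially stable \cite{Anderson}. So the zero-mean part of $\tilde x$ decays exponentially.
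\end{proof}

\section{Examples}\label{s6}
The conditions are easy to read in two common cases. If one agent has an ideal three-axis gyro, and every other axis has at most a constant bias, then both conditions hold for every motion. If all agents have three-axis gyros with constant biases, then Condition~\ref{c2} always holds. For a periodic motion, Condition~\ref{c1} then fails exactly when there are nonzero constant vectors $\beta_i$ with $R_i(t)\beta_i=R_j(t)\beta_j$ for all $i,j,t$, that is, when the agents turn relative to one another about one common hinge. Any other periodic motion calibrates every gyro in the network.

We now count the axes that are needed. The periodic motions below can be slowed down to respect any $\bar\omega>0$.

\begin{pro}\label{pr1}
Fix any placement $(m_1,\dots,m_N)$ of $m$ gyro axes.
\begin{enumerate}[i)]
\item If $m\le2$, no motion satisfies Condition~\ref{c1}.
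\item If $p=0$ and $m\ge3$, some motions satisfy both conditions.
\item If $\Phi=I_m$ and $m\ge4$, every nonempty open subset of $SO(3)^N$ contains a smooth periodic motion that satisfies both conditions.
\item If $\Phi=I_m$ and $m=3$, no motion satisfies both conditions. However, if the axes are not all on one agent, some smooth periodic motion satisfies Condition~\ref{c1}.
\end{enumerate}
\end{pro}
\begin{proof}
i) Take $\beta=0$. The orthogonal projector onto $\ker B(t)$ is measurable and never zero, so one of its columns is a nonzero $c\in L^\infty$ with $Bc=0$.

ii) Any three axes can be made orthonormal by rotating the agents. At rest in such a configuration, $B$ has rank three and both conditions hold.

iii) By the same observation, the determinant of any three sensing directions is a nonzero analytic function on the connected manifold $SO(3)^N$. It is therefore nonzero on a dense open set. Inside the given set, choose a connected open set $\mathcal O$ on which $B$ has rank three. We claim that no $\beta\ne0$ lies in the range of $B$ at every point of $\mathcal O$.

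Let $\beta$ lie in all these ranges. Pick any four axes, with inertial directions $u_1,\dots,u_4$ and corresponding entries $\beta_1,\dots,\beta_4$ of $\beta$. The determinant with rows $(u_k^T,\beta_k)$ vanishes on $\mathcal O$, hence everywhere by analyticity. Take a configuration in which any three of the $u_k$ are independent. The cofactors $\zeta_k$ of the last column are then nonzero.

Complete the axes of each agent to an orthonormal body basis. Let each agent apply, independently and with equal probabilities, the identity or a half-turn about one of its three basis vectors. This replaces $u_k$ by $s_ku_k$, where $s_k=\pm1$ and $s_ks_{k'}$ has mean zero for $k\ne k'$. The vanishing of the determinant now reads $\sum_ks_k\zeta_k\beta_k=0$. Multiplying by $s_{k'}$ and averaging gives $\beta_{k'}=0$. Since the four axes were arbitrary, the claim follows.

By finite dimensionality, the ranges at finitely many points of $\mathcal O$ already intersect in $\{0\}$. Take a smooth closed curve in $\mathcal O$ through these points. Condition~\ref{c2} holds by compactness. If $Bc=\beta$ almost everywhere, then $\Pi(t)\beta=0$ for all $t$ by continuity. So $\beta=0$ and $c=0$.

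iv) Under Condition~\ref{c2}, $c=B^{-1}\beta$ violates Condition~\ref{c1} for any $\beta\ne0$. For the second assertion, some agent carries exactly one axis. Hold the other two axes along $(1,0,0)$ and $(0,1,0)$, and let this axis follow
\[
(\cos t\cos\varphi,\ \sin t\cos\varphi,\ \sin\varphi),\qquad\varphi=\sin2t .
\]
Listing it last, we see that $B$ is invertible except at the times $t^*\in\frac\pi2\mathbb Z$. There, $\zeta=(\cos t^*,\sin t^*,-1)^T$ satisfies $\zeta^TB(t^*)=0$. If $Bc=\beta$ with $c$ bounded, then $|\zeta^T\beta|\le K|t-t^*|$ for almost all $t$, so $\zeta^T\beta=0$. These vectors $\zeta$ span $\R^3$. Hence $\beta=0$, and $c=0$ almost everywhere.
\end{proof}

\begin{rmk}
Item iv) separates the two parts of Theorem~\ref{th3}. Three biased single-axis gyros can calibrate one another by passing through coplanar positions. A fourth is needed to make the drift proportional to the noise.
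\end{rmk}

\section{Conclusions}\label{s7}
Global distributed attitude estimation needs neither a tree nor a complete, calibrated gyro on any agent. Under the hypotheses of Theorem~\ref{th3}, the proposed observer is reliable, or reliable with finite gain, exactly when some centralized estimator is.

Some limitations remain. The graph is fixed and undirected, one weight must dominate, and agents with missing axes use a discontinuous correction with a known velocity bound. With unknown parameters, the exponential rate that we prove depends on a bound on the initial error. Under Condition~\ref{c1} alone, we show that the noise-free drift per unit time vanishes, but not that the common rotation converges. Directed graphs and partial relative attitude measurements are natural next steps.

\begin{thebibliography}{99}
\bibitem{Bhat} S. P. Bhat and D. S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Syst. Control Lett.}, vol. 39, 2000.
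\bibitem{Tron} R. Tron and R. Vidal, ``Distributed 3-D localization of camera sensor networks from 2-D image measurements,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{Sarlette} A. Sarlette and R. Sepulchre, ``Consensus optimization on manifolds,'' \emph{SIAM J. Control Optim.}, vol. 48, 2009.
\bibitem{Lee} B.-H. Lee, S.-M. Kang, and H.-S. Ahn, ``Distributed orientation estimation in $SO(d)$ and applications to formation control and network localization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 6, 2019.
\bibitem{BT} M. Boughellaba and A. Tayebi, ``Distributed attitude estimation for multi-agent systems on $SO(3)$,'' arXiv:2304.01928, 2023.
\bibitem{BT2} M. Boughellaba and A. Tayebi, ``Global attitude synchronization for heterogeneous multi-agent systems on $SO(3)$,'' arXiv:2501.11188, 2025.
\bibitem{Lin} F. Lin, M. Wang, H. Su, Z. Zeng, and A. Tayebi, ``Distributed global pose synchronization for heterogeneous multiple rigid body systems on $SE(3)$,'' arXiv:2611.12851, 2026.
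\bibitem{Li} Y. Li, J. Feng, and A. Tayebi, ``Leader-follower attitude synchronization of rigid-body systems on $SO(3)$,'' arXiv:2609.25580, 2026.
\bibitem{Mahony} R. Mahony, T. Hamel, and J.-M. Pflimlin, ``Nonlinear complementary filters on the special orthogonal group,'' \emph{IEEE Trans. Autom. Control}, vol. 53, 2008.
\bibitem{Berkane} S. Berkane, A. Abdessameud, and A. Tayebi, ``On the design of globally exponentially stable hybrid attitude and gyro-bias observers,'' arXiv:1605.05640, 2016.
\bibitem{Chang} D. E. Chang and T. Lee, ``A global, continuous, and exponentially convergent observer for gyro bias and attitude of a rigid body,'' arXiv:1805.04863, 2018.
\bibitem{Serrano} G. Serrano, B. J. Guerreiro, P. Louren\c{c}o, and R. Cunha, ``Equivariant filter for relative attitude and target's angular velocity estimation,'' arXiv:2506.06016, 2025.
\bibitem{Lai} W. Lai, R. Guo, and K. J. Wu, ``Dual-IMU state estimation for relative localization of two mobile agents,'' arXiv preprint, 2024.
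\bibitem{Wang} M. Wang and A. Tayebi, ``Hybrid feedback for global tracking on matrix Lie groups $SO(3)$ and $SE(3)$,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022.
\bibitem{BerkaneReset} S. Berkane and A. Tayebi, ``Attitude and gyro bias estimation using GPS and IMU measurements,'' arXiv:1703.05696, 2017.
\bibitem{Gui} H. Gui and A. H. J. de Ruiter, ``Global finite-time attitude consensus of leader-following spacecraft systems based on distributed observers,'' arXiv:1707.08076, 2017.
\bibitem{Zhao} R. Zhao, G. Yang, T. Parisini, and B. Chen, ``Distributed unknown input observer design: A geometric approach,'' arXiv:2603.18335, 2026.
\bibitem{Chow} E. Y. Chow and A. S. Willsky, ``Analytical redundancy and the design of robust failure detection systems,'' \emph{IEEE Trans. Autom. Control}, vol. 29, 1984.
\bibitem{Artstein} Z. Artstein, ``Uniform asymptotic stability via the limiting equations,'' \emph{J. Differential Equations}, vol. 27, 1978.
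\bibitem{Goebel} R. Goebel, R. G. Sanfelice, and A. R. Teel, \emph{Hybrid Dynamical Systems}. Princeton University Press, 2012.
\bibitem{Filippov} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{Anderson} B. D. O. Anderson, ``Exponential stability of linear equations arising in adaptive identification,'' \emph{IEEE Trans. Autom. Control}, vol. 22, 1977.
\end{thebibliography}
\end{document}
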